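\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\iu}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Linear matrix inequalities for the real distance to non-passivity: one port versus several}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The positive real lemma turns passivity enforcement by a change of the output matrix into a semidefinite program. We ask whether this remains so when the resulting system must have distance at least $\delta>0$ to non-passivity. We consider stable controllable systems in the immittance representation, and measure the distance by a Euclidean norm of real perturbations of the output and feedthrough matrices. For one port there is an exact linear matrix inequality. For $m\ge2$ ports we prove that the feasible set, although convex and semialgebraic, is not the projection of the solution set of any linear matrix inequality. This holds whenever the input matrix has full column rank, two controllability indices are at least nine, all perturbations of the output matrix are admitted, and perturbations of size at most $\delta$ keep the symmetric part of the feedthrough matrix positive definite. The first two conditions are generic in every order $n\ge 8m+2$. An explicit matrix inequality loses at most a factor $\sqrt{2m-1}$ in $\delta$, but under the above conditions the factor cannot tend to one with inequalities of bounded size.
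\end{abstract}

\noindent{\bf Key words.} real passivity radius, passivity enforcement, positive real lemma, spectrahedral shadow, sums of squares

\smallskip
\noindent{\bf AMS subject classifications.} 93C05, 93D09, 90C22, 14P10

\section{Introduction}

\subsection{Preliminaries}
A real linear system $\dot x=Ax+Bu$, $y=Cx+Du$ with $n$ states and $m$ ports is written as
\[
X=\begin{pmatrix}A&B\\ C&D\end{pmatrix}\in\R^{(n+m)\times(n+m)}.
\]
Throughout, $A$ has its spectrum in the open left half-plane and $(A,B)$ is controllable. With $H(s)=C(sI-A)^{-1}B+D$, the system is {\it passive} (in the immittance representation) if its Popov function
\[
\Phi_C(\omega)=H(\iu\omega)+H(\iu\omega)^*
\]
is positive semidefinite for all real $\omega$. It is {\it contractive} if $\|H(\iu\omega)\|_2\le1$ for all real $\omega$.

We leave $A$ and $B$ unperturbed and admit the structured perturbations
\begin{equation}\label{L}
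L[z]=\sum_{j=1}^d z_j\begin{pmatrix}0&0\\ C_j&D_j\end{pmatrix},\qquad z\in\R^d,
\end{equation}
with given real matrices $C_j,D_j$. The {\it distance to non-passivity}, or real passivity radius, is
\[
r(X)=\inf\{\|z\| : X+L[z]\text{ is not passive}\},
\]
where $\|\cdot\|$ is the Euclidean norm. The main example is the {\it Gramian metric}. There only $C$ is perturbed, and $\|z\|=\|\Delta C\,Q^\top\|_F$, where $Q^\top Q$ is the controllability Gramian. This is the $H_2$ norm of the change in $H$.

\subsection{Objective}
Fazzi, Guglielmi \& Lubich \cite{FGL} give locally optimizing algorithms for the nearest passive system and for the distance to non-passivity, with the Gramian metric as their guiding example. They also propose to look for the nearest system with $r(X)\ge\delta$. For fixed $A,B,D$ and $\delta>0$, this means projecting a given output matrix onto
\[
\cP_\delta=\{C\in\R^{m\times n}: r(X)\ge\delta\}.
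\]
This set is closed, convex and semialgebraic (Lemma~\ref{lem:freq}). Without the margin, the projection is a semidefinite program, because passivity is expressed by a linear matrix inequality (LMI). We study the following question.
\begin{quote}
{\it Is there a positive real lemma for the passivity radius? That is, can $\cP_\delta$ be described exactly by an LMI in $C$ and finitely many auxiliary variables?}
\end{quote}
The answer depends on the number of ports.
\begin{itemize}
\item {\it One port.} There is always such an LMI, of size $2n+2$ (Theorem~\ref{thm:one}).
\item {\it Two or more ports.} Let $B$ have full column rank and let two controllability indices of $(A,B)$ be at least $9$. In the Gramian metric there is no such LMI, for any $\delta>0$ and any $D$ with $D+D^\top\succ0$. The same is true for every structure \eqref{L} that admits all perturbations of $C$, as long as perturbations with $\|z\|\le\delta$ keep $D+D^\top$ positive definite (Theorem~\ref{thm:main}).
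\end{itemize}
The second statement is the main result. It applies to generic pairs $(A,B)$ with $n\ge8m+2$, and to all multiport pole--residue models with at least nine poles and unrestricted residue matrices.

Coelho, Phillips \& Silveira \cite{CPS} computed passive models with fixed poles by semidefinite programming. Nicodemus, Voigt, Gugercin \& Unger \cite{KLAP} solve the convex passivation problem through a low-rank factorization. Moalemi, Scruggs \& Seiler \cite{MSS} impose a margin by shifting the LMI, which gives a constant lower bound for the Popov function. The passivity radius for complex perturbations goes back to Overton \& Van Dooren \cite{OVD}, and Beattie, Mehrmann \& Van Dooren \cite{BMV} bound it from below using solutions of the LMI. For scalar systems with ellipsoidal uncertainty, Bianchini, Tesi \& Vicino \cite{BTV} solved a related synthesis problem by polynomial factorization, which is also our tool for one port.

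Scheiderer \cite{Sch} found the first convex semialgebraic sets without an LMI description, among them cones of nonnegative forms. Fawzi \cite{Faw} added sets of separable quantum states. Bodirsky, Kummer \& Thom \cite{BKT} characterized the supports for which the cone of nonnegative polynomials has a description, and excluded one for copositive matrices of size at least five. In our problem only a Hermitian form in the input direction is free, and the obstruction has to come from a fixed square-root term. The obstructions studied by Lee \cite{Lee} are of another kind: they concern changes of variables in nonconvex feedback problems.

\subsection{Recap: LMI descriptions and the positive real lemma}
A set $\cS\subset\R^k$ has an {\it LMI description of size $N$} if
\[
\cS=\{c:\ \Lambda(c,\zeta)\succeq0\text{ for some }\zeta\in\R^l\}
\]
for an affine map $\Lambda$ into the real symmetric $N\times N$ matrices. Such sets are also called spectrahedral shadows. Linear equations and strict matrix inequalities can be brought into this form.

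Under our standing assumptions, the positive real lemma \cite{Ran} says that $X$ is passive if and only if
\begin{equation}\label{KYP}
\begin{pmatrix}-A^\top P-PA& C^\top-PB\\ C-B^\top P& D+D^\top\end{pmatrix}\succeq0
\quad\text{for some real }P=P^\top .
\end{equation}

We use two standard facts of real algebraic geometry \cite{BCR}. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function of one variable is analytic outside a finite set.

\subsection{Outline of the approach}
Membership in $\cP_\delta$ is a family of affine inequalities in $C$, indexed by a frequency $\omega$ and an input direction. With two ports we find a curve of input directions, parametrized by $T\in[0,2]$, on which these inequalities say that an affine function of $T$ lies above a fixed strictly concave function. Tangent lines have this property even if the point of tangency is slightly to the left of $0$. We let the point of tangency cross $0$ along a cubic in $\omega$. After rescaling, the slack in the inequalities tends to
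\begin{equation}\label{F}
F(x,T)=\beta_0\bigl(T-\rho(x)\bigr)^2+\eta\,k_\eps(x),
\end{equation}
where $\beta_0,\eta>0$, the number $\eps>0$ is arbitrarily small, and
\begin{equation}\label{rho}
\rho(x)=x^2(x-1),\qquad k_\eps(x)=x+\eps(1+x^6).
\end{equation}
An LMI description would make all these limits sums of squares of polynomials in $x$ and one fixed root of $T$. The double zero of $\rho$ prevents this.

The passage from an LMI to sums of squares, and the idea of testing them on a small scale, are due to Scheiderer \cite{Sch}. Fractional powers play the corresponding role in \cite{BKT}. That a multiple zero obstructs uniform certificates of positivity is familiar from Stengle \cite{Ste}.

\subsection{Contents}
In Section~\ref{sec:pos} we characterize $\cP_\delta$ in the frequency domain and derive, with standard tools, the exact LMI for one port and an approximate LMI for several ports.

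In Section~\ref{sec:family} we construct output matrices that lead to the limit \eqref{F}. In Section~\ref{sec:sos} we derive the restriction that an LMI description places on such limits.

Section~\ref{sec:main} contains the main theorem and its consequences for LMIs of bounded size and for contractive systems. Section~\ref{sec:ex} compares real and complex perturbations in an example and lists the cases left open.

\section{Systems with a prescribed distance to non-passivity}
\label{sec:pos}

\subsection{A frequency-domain characterization}
Let $E_j(\omega)$ be the Popov function of $(A,B,C_j,D_j)$. For $u\in\C^m$ we set
\begin{equation}\label{f}
g(\omega,u)=\Bigl(\sum_{j=1}^d\bigl(u^*E_j(\omega)u\bigr)^2\Bigr)^{1/2},\qquad
f_C(\omega,u)=u^*\Phi_C(\omega)u-\delta\,g(\omega,u).
\end{equation}
Both functions are semialgebraic, extend continuously to $\omega=\infty$, and are invariant under $(\omega,u)\mapsto(-\omega,\bar u)$. The function $f_C$ is affine in $C$.

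\begin{lemma}\label{lem:freq}
We have $C\in\cP_\delta$ if and only if $f_C\ge0$ on $\R\times\C^m$.
\end{lemma}

\begin{proof}
The Popov function of $X+L[z]$ is $\Phi_C+\sum_jz_jE_j$. By the Cauchy--Schwarz inequality, the infimum of $u^*(\Phi_C+\sum_jz_jE_j)u$ over $\|z\|<\delta$ equals $f_C(\omega,u)$.
\end{proof}

We also need the subset
\[
\cP_\delta^+=\{C:\ f_C(\omega,u)>0\text{ for all }\omega\in\R\cup\{\infty\}\text{ and }u\ne0\}.
\]
By compactness, each of its elements lies in $\cP_{\delta'}$ for some $\delta'>\delta$.

\subsection{An exact LMI for one port}

\begin{theorem}\label{thm:one}
Let $m=1$. There are $C',C''\in\R^{1\times n}$ and $D'\in\R$, depending only on $A,B,L$, such that $r(X)\ge\delta$ if and only if the two-port system
\begin{equation}\label{twoport}
\left(I_2\otimes A,\ I_2\otimes B,\
\begin{pmatrix}C&\delta C'\\ \delta C''&C\end{pmatrix},\
\begin{pmatrix}D&\delta D'\\ 0&D\end{pmatrix}\right)
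\end{equation}
is passive. In particular, $\cP_\delta$ has an LMI description of size $2n+2$.
\end{theorem}

\begin{proof}
Let $\chi(s)=\det(sI-A)$. Then $|\chi(\iu\omega)|^4\sum_jE_j(\omega)^2$ is a nonnegative even polynomial of degree at most $4n$. It therefore equals $|q(\iu\omega)|^2$ for a real polynomial $q$ of degree at most $2n$. As $\chi(s)$ and $\chi(-s)$ are coprime, partial fractions and controllability give
\[
w(s):=\frac{q(s)}{\chi(s)\chi(-s)}=D'+C'(sI-A)^{-1}B+C''(-sI-A)^{-1}B .
\]
The Popov function of \eqref{twoport} is
\[
\begin{pmatrix}\Phi_C(\omega)&\delta\,w(\iu\omega)\\ \delta\,\overline{w(\iu\omega)}&\Phi_C(\omega)\end{pmatrix}.
\]
It is positive semidefinite exactly when $\Phi_C(\omega)\ge\delta|w(\iu\omega)|=\delta g(\omega,1)$. Now use Lemma~\ref{lem:freq} and \eqref{KYP}.
\end{proof}

For one port, the globally nearest element of $\cP_\delta$ is thus obtained from a single semidefinite program.

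\subsection{An LMI with bounded loss for several ports}
For general $m$ we apply the arrow-shaped relaxation of Ben-Tal, El Ghaoui \& Nemirovski \cite{BEN} at each frequency. Let $e_0,\dots,e_d$ be the unit vectors of $\R^{d+1}$ and $S_j=e_0e_j^\top+e_je_0^\top$. Let $\cS_\delta$ be the set of all $C$ for which
\begin{equation}\label{arrow}
\Bigl(I\otimes A,\ I\otimes B,\ I\otimes C+\delta\sum_jS_j\otimes C_j,\ I\otimes D+\delta\sum_jS_j\otimes D_j\Bigr)
\end{equation}
is passive. By \eqref{KYP}, this set has an LMI description of size $(d+1)(n+m)$.

\begin{theorem}\label{thm:approx}
With $\theta=\sqrt{2m-1}$ we have $\cP_{\theta\delta}\subset\cS_\delta\subset\cP_\delta$.
\end{theorem}

\begin{proof}
The Popov function of \eqref{arrow} is $I\otimes\Phi_C+\delta\sum_jS_j\otimes E_j$. At the vector $(u,z_1u,\dots,z_du)$ with $\|z\|=1$, its Hermitian form has the value $2u^*(\Phi_C+\delta\sum_jz_jE_j)u$. This proves the second inclusion.

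For the first, let $C\in\cP_{\theta\delta}$, fix $\omega$ and $t>0$, and put $\Psi=\Phi_C+tI$ and $F_j=\delta\Psi^{-1/2}E_j\Psi^{-1/2}$. Lemma~\ref{lem:freq} gives $\|\sum_jz_jF_j\|_2\le\|z\|/\theta$ for real $z$. For an orthonormal basis $u_1,\dots,u_m$ of $\C^m$, the real and imaginary parts of each vector $(u_k^*F_ju_1)_{j=1}^d$ therefore have norm at most $1/\theta$. For $k=1$ the imaginary part is zero. Hence
\[
\sum_j\|F_ju_1\|^2=\sum_k\sum_j|u_k^*F_ju_1|^2\le\frac{2m-1}{\theta^2}=1 .
\]
Thus $\sum_jF_j^2\preceq I$. By a Schur complement, $I\otimes\Psi+\delta\sum_jS_j\otimes E_j\succeq0$, and we let $t\to0$.
\end{proof}

\section{A family of output matrices for two or more ports}
\label{sec:family}

Let $\nu_1\ge\dots\ge\nu_m$ be the controllability indices of $(A,B)$. Their sum is $n$. The following three assumptions are in force throughout this section.

\begin{assumption}\label{ass:AB}
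We have $m\ge2$, the matrix $B$ has full column rank (so that $\nu_m\ge1$), and $\nu_2\ge9$.
\end{assumption}

\begin{assumption}\label{ass:L}
For every $\Delta C\in\R^{m\times n}$ there is $z\in\R^d$ with $\sum_jz_jC_j=\Delta C$ and $\sum_jz_jD_j=0$.
\end{assumption}

\begin{assumption}\label{ass:D}
The symmetric part of $D+\sum_jz_jD_j$ is positive definite for all $\|z\|\le\delta$.
\end{assumption}

The indices of a generic pair differ by at most one, so Assumption~\ref{ass:AB} is generic for $m\ge2$ and $n\ge8m+2$. Assumption~\ref{ass:D} says that $f_C(\infty,u)>0$ for $u\ne0$. In the Gramian metric, Assumption~\ref{ass:L} holds automatically and Assumption~\ref{ass:D} reduces to $D+D^\top\succ0$.

\subsection{Recap: polynomial coordinates}
The controller form \cite[Section~6.4]{Kai} provides a real $m\times m$ polynomial matrix $W(s)$ with the following properties. Its $j$th column has degree $\nu_j$, its determinant is a nonzero constant multiple of $\det(sI-A)$, and the $j$th column of $(sI-A)^{-1}BW(s)$ is a polynomial of degree less than $\nu_j$. We define $P_C$ by
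\[
W(\iu\omega)^*\Phi_C(\omega)W(\iu\omega)=W(\iu\omega)^*(D+D^\top)W(\iu\omega)+P_C(\omega).
\]

\begin{lemma}\label{lem:poly}
The map $C\mapsto P_C$ is a linear bijection onto the real vector space of matrix polynomials $P$ that satisfy, for real $\omega$,
\[
P(\omega)=P(\omega)^*,\qquad P(-\omega)=\overline{P(\omega)},\qquad \deg P_{jk}\le\nu_j+\nu_k-1 .
\]
\end{lemma}

\begin{proof}
The degree bounds above show that $P_C$ lies in this space, whose dimension is $\sum_j\nu_j+\sum_{j<k}(\nu_j+\nu_k)=mn$. If $P_C=0$, then $H_0(s)=C(sI-A)^{-1}B$ satisfies $H_0(s)=-H_0(-s)^\top$. By stability $H_0$ has no poles, so $H_0=0$, and controllability gives $C=0$.
\end{proof}

For $v\in\C^2$ we write $\tilde g(\omega,v)$ and $\tilde f_C(\omega,v)$ for the functions \eqref{f} at
\[
u=W(\iu\omega)(v_1,v_2,0,\dots,0)^\top .
\]

\subsection{A normal form for the effect of the perturbations}
The next lemma is the place where we use that the perturbations are real.

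\begin{lemma}\label{lem:normal}
There is a compact interval $J\subset(0,\infty)$ of positive length with the following property. For $\omega\in J$ there are Hermitian $2\times2$ matrices $\Sigma_0\succ0,\Sigma_1,\Sigma_2,\Sigma_3$ and numbers $a_1\ge a_2\ge a_3>0$ with $a_1>a_3$, all analytic and semialgebraic in $\omega$, such that the numbers $y_j=v^*\Sigma_jv$ are linear coordinates of $vv^*$, range over the whole cone
$y_0=(y_1^2+y_2^2+y_3^2)^{1/2}$,
and satisfy
\begin{equation}\label{normal}
\tilde g(\omega,v)^2=a_1y_1^2+a_2y_2^2+a_3y_3^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde E_j(\omega)$ be the leading $2\times2$ block of $W(\iu\omega)^*E_j(\omega)W(\iu\omega)$. On the four-dimensional real space of Hermitian $2\times2$ matrices $Y$ we have the two quadratic forms
\[
\cQ_\omega(Y)=\sum_j\bigl(\tr \tilde E_j(\omega)Y\bigr)^2\qquad\text{and}\qquad\det Y .
\]
The first is positive semidefinite with $\cQ_\omega(vv^*)=\tilde g(\omega,v)^2$. The second has signature $(1,3)$.

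The matrices $\tilde E_j(0)$ are real. By Assumption~\ref{ass:L} and Lemma~\ref{lem:poly}, they span all real symmetric $2\times2$ matrices. The kernel of $\cQ_0$ is therefore spanned by $\bigl(\begin{smallmatrix}0&\iu\\ -\iu&0\end{smallmatrix}\bigr)$, which has determinant $-1$. Hence $\cQ_0-t\det$ is positive definite for some small $t>0$, and so is $\cQ_\omega-t\det$ for $\omega$ near $0$. For these $\omega$, simultaneous diagonalization gives linear coordinates $y_j=\tr(\Sigma_jY)$ with
\[
\det Y=y_0^2-y_1^2-y_2^2-y_3^2,\qquad \cQ_\omega(Y)=\sum_{j=0}^3q_jy_j^2,
\]
where $q_0>t$ and $q_1\ge q_2\ge q_3\ge0$. The matrices $vv^*$ form one half of the double cone $\det Y=0$. We choose the sign of $y_0$ so that this is the half $y_0\ge0$. Then $\Sigma_0\succ0$, and \eqref{normal} holds with $a_j=q_0+q_j$.

The numbers $q_0,-q_1,-q_2,-q_3$ are the eigenvalues of the pencil $\cQ_\omega-\mu\det$, and thus vary continuously with $\omega$. At $\omega=0$ exactly one of them vanishes, and it is not $q_0$. So $q_1>q_3$ for all small $\omega$. Finally, we make the choices semialgebraically in $\omega$ and take $J$ inside an open interval of small positive frequencies on which they are analytic.
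\end{proof}

We normalize $v$ by $y_0=1$ and put $T=1-y_3\in[0,2]$. Then \eqref{normal} gives
\begin{equation}\label{psi}
\delta\,\tilde g(\omega,v)\le\psi(\omega,T):=\delta\sqrt{a_1-(a_1-a_3)(1-T)^2},
\end{equation}
with equality if $y_2=0$. The radicand is at least $a_3$ on $[0,2]$. Thus $\psi$ is analytic near $J\times[0,2]$, and there
\[
\psi_{TT}=-\delta^4a_1(a_1-a_3)/\psi^3<0 .
\]
For $(\omega,T)\in J\times[0,2]$ we define
\begin{equation}\label{phi}
\phi_C(\omega,T)=\tilde f_C(\omega,v),\quad\text{where}\quad (y_0,y_1,y_2,y_3)=\bigl(1,\sqrt{T(2-T)},0,1-T\bigr).
\end{equation}
This function is continuous, semialgebraic and affine in $C$. It is nonnegative for $C\in\cP_\delta$.

\subsection{Construction of the family}

\begin{theorem}\label{thm:family}
Let $\omega_0$ be an interior point of $J$ and let $\eps>0$. There are $\beta_0,\eta>0$ and matrices $C_\lambda\in\cP_\delta^+$, defined for all small $\lambda>0$, such that
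\[
\lim_{\lambda\searrow0}\lambda^{-6}\phi_{C_\lambda}(\omega_0+\lambda x,\lambda^3T)=F(x,T)\qquad(x\in\R,\ T\ge0),
\]
with $F$ given by \eqref{F} and \eqref{rho}.
\end{theorem}

\begin{proof}
(a) {\it Choice of the constants.} For $\omega\in J$, $T\in[0,2]$ and small $|\tau|$, Taylor's formula gives
\[
\psi(\omega,\tau)+\psi_T(\omega,\tau)(T-\tau)-\psi(\omega,T)=\beta(\omega,\tau,T)\,(T-\tau)^2,
\]
where $\beta$ is continuous and bounded below by a constant $b>0$. We set $\beta_0=\beta(\omega_0,0,0)$. The set where $k_{\eps/2}\le0$ is a compact subset of $(-\infty,0)$, and $\rho$ is negative on it. We can therefore fix $\eta>0$ so small that
\begin{equation}\label{eta}
b\bigl(T-\rho(x)\bigr)^2+\eta\,k_{\eps/2}(x)\ge0\qquad\text{for all }x\in\R,\ T\ge0 .
\end{equation}

(b) {\it A local model.} With $\xi=\omega-\omega_0$ we put
\[
\tau=\lambda^3\rho(\xi/\lambda)=\xi^2(\xi-\lambda),\qquad
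\kappa=\lambda^6k_\eps(\xi/\lambda)=\lambda^5\xi+\eps(\lambda^6+\xi^6),
\]
and
\[
\Theta_\lambda(\omega)=\bigl(\psi(\omega,\tau)+\eta\kappa\bigr)\Sigma_0+\psi_T(\omega,\tau)\bigl((1-\tau)\Sigma_0-\Sigma_3\bigr).
\]
This Hermitian matrix is jointly analytic in $(\xi,\lambda)$ near $(0,0)$. For all $v$ with $y_0=1$, \eqref{psi} and \eqref{eta} yield
\begin{equation}\label{margin}
v^*\Theta_\lambda v-\delta\tilde g(\omega,v)\ \ge\ \beta(\omega,\tau,T)(T-\tau)^2+\eta\kappa\ \ge\ \tfrac12\eta\eps(\lambda^6+\xi^6).
\end{equation}
Here \eqref{eta} is used at the point $(\xi/\lambda,T/\lambda^3)$. The first inequality is an equality if $y_2=0$.

(c) {\it Interpolation.} Let $\Xi_\lambda(\omega)$ be $\Theta_\lambda(\omega)$ minus the leading $2\times2$ block of $W(\iu\omega)^*(D+D^\top)W(\iu\omega)$. There is a unique matrix polynomial $P$ of degree at most $13$ whose derivatives of orders $0,\dots,6$ agree with those of $\Xi_\lambda(\omega)$ at $\omega_0$ and with those of $\overline{\Xi_\lambda(-\omega)}$ at $-\omega_0$. By uniqueness, $P$ is Hermitian and $P(-\omega)=\overline{P(\omega)}$. Lemma~\ref{lem:poly} gives $C^0_\lambda$ with $P_{C^0_\lambda}=\operatorname{diag}(P,0)$. These matrices stay bounded as $\lambda\searrow0$, and
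\[
\tilde f_{C_\lambda^0}(\omega,v)=v^*\Theta_\lambda v-\delta\tilde g(\omega,v)+O(|\xi|^7),
\]
uniformly for small $\lambda$ and $y_0=1$. By \eqref{margin} there is $\xi_0>0$, independent of the small $\lambda>0$, such that $\tilde f_{C^0_\lambda}(\omega,v)>0$ for $|\xi|\le\xi_0$ and $v\ne0$.

(d) {\it The other frequencies and directions.} By Assumption~\ref{ass:D} and the boundedness of $C^0_\lambda$, there is $\omega_1$, independent of $\lambda$, such that $f_{C_\lambda^0}(\omega,u)>0$ for $\omega_1\le\omega\le\infty$ and $u\ne0$. We define $C_\lambda$ by
\[
P_{C_\lambda}(\omega)=P_{C_\lambda^0}(\omega)+\operatorname{diag}\bigl(\mu_1(\omega^2-\omega_0^2)^8I_2,\ \mu_2I_{m-2}\bigr),\qquad\mu_1,\mu_2>0 .
\]
Lemma~\ref{lem:poly} allows this, since $16\le2\nu_2-1$ and $\nu_m\ge1$. The added term is positive semidefinite, so it preserves the inequalities already obtained.

The factor $(\omega^2-\omega_0^2)^8$ is bounded away from zero for $\omega\in[0,\omega_1]$ with $|\xi|\ge\xi_0$. Hence we can choose $\mu_1$, independent of $\lambda$, such that $\tilde f_{C_\lambda}(\omega,v)>0$ for all $\omega\in[0,\omega_1]$ and $v\ne0$.

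For fixed $\lambda$, consider next $f_{C_\lambda}(\omega,W(\iu\omega)w)$ on the compact set of all $\omega\in[0,\omega_1]$ and unit vectors $w\in\C^m$. It is positive where $w_3=\dots=w_m=0$, and $\mu_2$ enters it only through the term $\mu_2\sum_{j\ge3}|w_j|^2$. A sufficiently large $\mu_2=\mu_2(\lambda)$ thus makes it positive everywhere. Negative frequencies follow by conjugation, and so $C_\lambda\in\cP_\delta^+$.

(e) {\it The limit.} The term with $\mu_2$ does not affect \eqref{phi}, and the term with $\mu_1$ contributes $O(\xi^8)$. The equality case in \eqref{margin} gives, uniformly for small $\lambda$,
\[
\phi_{C_\lambda}(\omega,T)=\beta(\omega,\tau,T)(T-\tau)^2+\eta\kappa+O(|\xi|^7).
\]
Replacing $(\xi,T)$ by $(\lambda x,\lambda^3T)$ and dividing by $\lambda^6$ proves the result.
\end{proof}

\section{Sums of squares forced by an LMI description}
\label{sec:sos}

\subsection{Recap: factorization of valid inequalities}
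The following lemma is a form of known results of Gouveia, Parrilo \& Thomas \cite{GPT} and Scheiderer \cite{Sch}; see also \cite{Faw}. We prove the version that we need.

\begin{lemma}\label{lem:fact}
Let $\cS\ne\emptyset$ have an LMI description of size $N$. Let $\ell_c(\pi)$ be affine in $c$ and, for each $c$, a bounded semialgebraic function of $\pi\in\Pi$. If $\ell_c\ge0$ for all $c\in\cS$, then
\[
\ell_c(\pi)=\tr\bigl(G(c)Y(\pi)\bigr)\qquad(c\in\cS,\ \pi\in\Pi)
\]
with real positive semidefinite matrices of size at most $N+1$, where $Y$ is bounded and semialgebraic. In particular, all $\ell_c$ with $c\in\cS$ are sums of squares from one finite-dimensional space of bounded semialgebraic functions.
\end{lemma}

\begin{proof}
Parametrize the affine hull of $\{(c,\zeta):\Lambda(c,\zeta)\succeq0\}$ affinely by a vector $p$, and let $p_*$ correspond to a relative interior point of this set. The kernel of $\Lambda(p_*)$ is annihilated by every $\Lambda(p)$. After removing this kernel and appending a diagonal entry $1$, we have $\Lambda(p_*)\succ0$.

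For each $\pi$, the affine function $p\mapsto\ell_{c(p)}(\pi)$ is nonnegative where $\Lambda(p)\succeq0$. By semidefinite duality under strict feasibility, it equals $\tr(\Lambda(p)Y(\pi))$ for some $Y(\pi)\succeq0$; the appended entry accounts for a nonnegative constant. We select $Y$ semialgebraically. Evaluation at $p_*$ shows that $Y$ is bounded. Put $G(c)=\Lambda(p)$ for any feasible $p$ with $c(p)=c$. The last assertion follows from $\ell_c=\|G(c)^{1/2}Y^{1/2}\|_F^2$, with the space spanned by the entries of $Y^{1/2}$.
\end{proof}

\subsection{Limits of rescaled sums of squares}
We shall use the following observation twice.

\begin{lemma}\label{lem:closed}
Let $h_k:\Omega\to\R^l$ converge pointwise to a map $h$ with linearly independent components. If $G_k\succeq0$ and $h_k^\top G_kh_k$ converges pointwise, then the limit equals $h^\top Gh$ for some $G\succeq0$.
\end{lemma}

\begin{proof}
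Choose $\pi_1,\dots,\pi_l\in\Omega$ such that the vectors $h(\pi_i)$ form a basis. The matrices $M_k=\sum_ih_k(\pi_i)h_k(\pi_i)^\top$ have a positive definite limit, and $\tr(G_kM_k)$ is bounded. So $(G_k)$ has a convergent subsequence.
\end{proof}

It suffices here that each $h_k(\pi)$ is defined for large $k$.

We also need Puiseux's theorem with a parameter (cf.\ \cite{Paw}): {\it if $h$ is a bounded semialgebraic function on $J\times(0,2)$, then there is an integer $K\ge1$ such that, for all but finitely many $\omega_0\in J$, the function $h(\omega_0+\xi,\sigma^K)$ agrees with a convergent real power series for small $|\xi|$ and small $\sigma>0$.}

We recall the reason. Outside a semialgebraic curve in $J\times(0,2)$, the function $h$ is a continuous root of a squarefree polynomial with coefficients in $\R[\omega,T]$. For all but finitely many $\omega_0$, this curve stays away from $(\omega_0,0)$, and in a complex neighborhood of that point the leading coefficient and the discriminant vanish only on $T=0$. After a substitution $T=\sigma^K$ the roots are single-valued, and holomorphic except for a possible pole along $\sigma=0$. Boundedness excludes the pole for $h$.

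\begin{lemma}\label{lem:scale}
Let $U$ be a finite-dimensional space of bounded semialgebraic functions on $J\times[0,2]$. There are an interior point $\omega_0$ of $J$, an integer $K\ge1$ and a finite-dimensional space $U_0\subset\R[x,\sigma]$ with the following property. If $\varphi_\lambda$ are sums of squares from $U$ and the finite limit
\[
\varphi(x,T)=\lim_{\lambda\searrow0}\lambda^{-6}\varphi_\lambda(\omega_0+\lambda x,\lambda^3T)
\]
exists for all $x\in\R$ and $T>0$, then $\varphi(x,\sigma^K)$ is a sum of squares from $U_0$ on the half-plane $\sigma>0$.
\end{lemma}

\begin{proof}
Choose $\omega_0$ and $K$ such that Puiseux's theorem applies to a basis of $U$. The elements of $U$ then give a finite-dimensional space of convergent power series in $(\xi,\sigma)$. Assign the weight $i+3j/K$ to $\xi^i\sigma^j$, and filter this space by the lowest weight that occurs in a series. Take a basis $h_1,\dots,h_l$ adapted to the filtration. The lowest-weight parts $h_1^0,\dots,h_l^0$, of weights $d_1,\dots,d_l$, are then linearly independent polynomials, and
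\[
h_j^\lambda(x,\sigma):=\lambda^{-d_j}h_j(\lambda x,\lambda^{3/K}\sigma)\longrightarrow h_j^0(x,\sigma).
\]
There are constant matrices $G_\lambda\succeq0$ such that, at each point with $\sigma>0$ and for all sufficiently small $\lambda$,
\[
\lambda^{-6}\varphi_\lambda(\omega_0+\lambda x,\lambda^3\sigma^K)=h^\lambda(x,\sigma)^\top G_\lambda\,h^\lambda(x,\sigma).
\]
Lemma~\ref{lem:closed} gives the result, with $U_0$ the span of the $h_j^0$.
\end{proof}

\subsection{The obstruction}

\begin{lemma}\label{lem:curve}
Let $K\ge1$ and let $U_0\subset\R[x,\sigma]$ be finite-dimensional. For all sufficiently small $\eps>0$, the function $k_\eps(x)$ is not a sum of squares from $U_0$ on the arc
\[
\Gamma=\{(x,\sigma):\ x>1,\ \sigma=\rho(x)^{1/K}\}.
\]
\end{lemma}

\begin{proof}
Suppose that it is one for a sequence $\eps\searrow0$. We apply Lemma~\ref{lem:closed} to a fixed basis of the restrictions of $U_0$ to $\Gamma$. Since $k_\eps(x)\to x$, we obtain real polynomials $p_i$ with $x=\sum_ip_i^2$ on $\Gamma$.

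The polynomial $\sigma^K-x^2(x-1)$ is irreducible, by Eisenstein's criterion at the prime $x-1$. It has infinitely many zeros in common with $x-\sum_ip_i^2$, and hence divides it:
\[
x=\sum_ip_i(x,\sigma)^2+\bigl(\sigma^K-x^2(x-1)\bigr)q(x,\sigma),\qquad q\in\R[x,\sigma].
\]
Evaluation at the origin gives $p_i(0,0)=0$ for every $i$. For $\sigma=0$ the right-hand side is therefore divisible by $x^2$, a contradiction.
\end{proof}

\section{Non-existence of an LMI description for several ports}
\label{sec:main}

\subsection{The main result}
We can now combine the two preceding sections.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:AB}--\ref{ass:D}, no set $\cS$ with $\cP_\delta^+\subset\cS\subset\cP_\delta$ has an LMI description. In particular, neither $\{C:r(X)\ge\delta\}$ nor $\{C:r(X)>\delta\}$ has one.
\end{theorem}

\begin{proof}
Suppose that $\cS$ has one. By Theorem~\ref{thm:family}, $\cS$ is nonempty. By Lemma~\ref{lem:fact}, all functions $\phi_C$ of \eqref{phi} with $C\in\cS$ are sums of squares from one finite-dimensional space $U$ of bounded semialgebraic functions. For this $U$ we take $\omega_0$, $K$ and $U_0$ from Lemma~\ref{lem:scale}. We then choose $\eps$ by Lemma~\ref{lem:curve}, and finally the matrices $C_\lambda\in\cS$ by Theorem~\ref{thm:family}.

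Lemma~\ref{lem:scale} shows that
\[
F(x,\sigma^K)=\beta_0\bigl(\sigma^K-\rho(x)\bigr)^2+\eta\,k_\eps(x)
\]
is a sum of squares from $U_0$ for $\sigma>0$. On $\Gamma$ the first term vanishes. Since $\eta>0$, this contradicts the choice of $\eps$.
\end{proof}

The epigraph of the distance to $\cP_\delta$ has no LMI description either, because its section at height zero is $\cP_\delta$. In this sense the nearness problem of Section~1.2 has no exact semidefinite formulation. The theorem does not exclude efficient approximate solution by other methods of convex optimization.

\subsection{LMIs of bounded size}
We next show that some loss factor, as in Theorem~\ref{thm:approx}, is unavoidable for every given size. The proof rescales positive semidefinite factorizations, in the spirit of Bri\"et, Dadush \& Pokutta \cite{BDP}.

\begin{corollary}
Under Assumptions~\ref{ass:AB}--\ref{ass:D}, for every $N$ there is $\theta>1$ such that no set $\cS$ with $\cP_{\theta\delta}\subset\cS\subset\cP_\delta$ has an LMI description of size $N$.
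\end{corollary}

\begin{proof}
Otherwise there are such sets $\cS_k$ for a sequence $\theta_k\searrow1$. Every $C\in\cP_\delta^+$ lies in $\cS_k$ for large $k$. On $\Pi=\R\times\{u:\|u\|=1\}$, Lemma~\ref{lem:fact} gives $f_C(\pi)=\tr(G_k(C)Y_k(\pi))$ for $C\in\cS_k$.

We compress both factors to the sum of the ranges of the matrices $Y_k(\pi)$. The closed convex hull of $Y_k(\Pi)$ is then compact and contains a positive definite matrix. By a congruence of $Y_k$ and the dual congruence of $G_k$, we arrange that $I$ maximizes the determinant over this hull. Differentiating the determinant at $I$ gives $\tr Y_k(\pi)\le\tr I\le N+1$. Since $I$ lies in the hull, also $\tr G_k(C)\le\sup_\Pi f_C$.

Pad the matrices with zeros to size $N+1$ and take pointwise limits along a free ultrafilter. We obtain $f_C(\pi)=\tr(G(C)Y(\pi))$ for all $C\in\cP^+_\delta$, with positive semidefinite factors. Hence the set
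\[
\{C:\ \text{there is }G\succeq0\text{ with }f_C(\pi)=\tr(GY(\pi))\text{ for all }\pi\in\Pi\}
\]
lies between $\cP_\delta^+$ and $\cP_\delta$. It has an LMI description, because the equations define an affine subspace of pairs $(C,G)$. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\subsection{Contractive systems}
For the distance to non-contractivity we obtain a statement in which the feedthrough matrix and the margin are variables as well.

\begin{corollary}\label{cor:scat}
Under Assumptions~\ref{ass:AB} and~\ref{ass:L}, the convex set
\[
\mathcal B=\{(C,D,t):\ t\ge0,\ X+L[z]\text{ is contractive for all }\|z\|\le t\}
\]
has no LMI description.
\end{corollary}

\begin{proof}
Take $\delta=1$ and a multiple $D_0$ of the identity so large that Assumption~\ref{ass:D} holds for $D=D_0$. Let
\[
\cS=\{C:\ (tC,\ tD_0-I,\ t)\in\mathcal B\text{ for some }0<t\le1\}.
\]
An LMI description of $\mathcal B$ gives one of $\cS$: divide the inequality by $t$, and use $1/t\ge1$ and $\zeta/t$ as auxiliary variables.

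Let $H_z$ be the transfer function of $(A,B,C,D_0)$ perturbed by $L[z]$. The condition in the definition of $\cS$ says that $\|tH_z(\iu\omega)-I\|_2\le1$ for all $\omega$ and $\|z\|\le1$, that is,
\[
H_z(\iu\omega)+H_z(\iu\omega)^*\succeq t\,H_z(\iu\omega)^*H_z(\iu\omega).
\]
This implies $C\in\cP_1$. For $C\in\cP_1^+$ the left-hand side is uniformly positive definite and $H_z(\iu\omega)$ is uniformly bounded, so the condition holds for small $t$. Thus $\cP_1^+\subset\cS\subset\cP_1$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{An illustration}
\label{sec:ex}

\subsection{Real and complex perturbations of a pole--residue model}
For $m\ge2$ consider the models
\[
H(s)=I+\sum_{k=1}^9\frac{R_k}{s+k},\qquad R_k\in\R^{m\times m},
\]
in the Gramian metric. Here $A=A_0\otimes I_m$ and $B=b\otimes I_m$, with $A_0=-\operatorname{diag}(1,\dots,9)$ and $b=(1,\dots,1)^\top$, and $C=(R_1,\dots,R_9)$. All controllability indices equal $9$. By Theorem~\ref{thm:main}, the condition $r(X)\ge\delta$ has no LMI description for any $\delta>0$.

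Now admit complex perturbations of the residues, in the same metric. Let $G_0$ be the controllability Gramian of $(A_0,b)$ and $e(\omega)=(\iu\omega I-A_0)^{-1}b$. The function $g$ of \eqref{f} is replaced by
\[
2\,\|u\|\,\|Q^{-\top}(\iu\omega I-A)^{-1}Bu\|=2\bigl(e(\omega)^*G_0^{-1}e(\omega)\bigr)^{1/2}\|u\|^2 .
\]
The factorization in the proof of Theorem~\ref{thm:one}, applied to $(A_0,b)$, gives $w$ with $|w(\iu\omega)|^2=4e(\omega)^*G_0^{-1}e(\omega)$. The complex radius is at least $\delta$ exactly when
\[
\begin{pmatrix}\Phi_C(\omega)&\delta\,w(\iu\omega)I\\ \delta\,\overline{w(\iu\omega)}I&\Phi_C(\omega)\end{pmatrix}\succeq0\qquad\text{for all }\omega\in\R .
\]
As before, this is a Popov function, and \eqref{KYP} turns the condition into an LMI. For these models, the complex radius thus has a positive real lemma for any number of ports, whereas the real radius has none.

\subsection{Cases left open}
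The bound $\nu_2\ge9$ comes from step (d) in the proof of Theorem~\ref{thm:family}, and we do not know the smallest bound for which Theorem~\ref{thm:main} holds. Our results do not cover perturbations of $A$ and $B$. For contractive systems they do not decide the case of one port, nor the case in which $D$ and the margin are fixed.

\begin{thebibliography}{99}

\bibitem{BMV} C.~Beattie, V.~Mehrmann, and P.~Van Dooren. Robust port-Hamiltonian representations of passive systems. {\em Automatica}, 100:182--186, 2019.

\bibitem{BEN} A.~Ben-Tal, L.~El Ghaoui, and A.~Nemirovski. Robustness. In {\em Handbook of Semidefinite Programming}, pages 139--162. Kluwer, 2000.

\bibitem{BTV} G.~Bianchini, A.~Tesi, and A.~Vicino. Synthesis of robust strictly positive real systems with $l_2$ parametric uncertainty. {\em IEEE Trans. Circuits Syst. I}, 48:438--450, 2001.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. {\em Real Algebraic Geometry}. Springer, 1998.

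\bibitem{BKT} M.~Bodirsky, M.~Kummer, and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

\bibitem{BDP} J.~Bri\"et, D.~Dadush, and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. {\em Math. Program.}, 153:179--199, 2015.

\bibitem{CPS} C.~P.~Coelho, J.~Phillips, and L.~M.~Silveira. A convex programming approach for generating guaranteed passive approximations to tabulated frequency-data. {\em IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst.}, 23:293--301, 2004.

\bibitem{Faw} H.~Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. {\em Comm. Math. Phys.}, 386:1319--1335, 2021.

\bibitem{FGL} A.~Fazzi, N.~Guglielmi, and C.~Lubich. Finding the nearest passive or non-passive system via Hamiltonian eigenvalue optimization. arXiv:2010.15954.

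\bibitem{GPT} J.~Gouveia, P.~A.~Parrilo, and R.~R.~Thomas. Lifts of convex sets and cone factorizations. {\em Math. Oper. Res.}, 38:248--264, 2013.

\bibitem{Kai} T.~Kailath. {\em Linear Systems}. Prentice-Hall, 1980.

\bibitem{Lee} D.~Lee. When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821.

\bibitem{MSS} S.~Moalemi, J.~Scruggs, and P.~Seiler. Frequency-domain identification of passive discrete-time systems via sequential convex programming. arXiv:2611.28386.

\bibitem{KLAP} J.~Nicodemus, M.~Voigt, S.~Gugercin, and B.~Unger. KLAP: KYP lemma based low-rank approximation for $\mathcal H_2$-optimal passivation. arXiv:2501.05178.

\bibitem{OVD} M.~L.~Overton and P.~Van Dooren. On computing the complex passivity radius. In {\em Proc. 44th IEEE Conference on Decision and Control}, pages 7960--7964, 2005.

\bibitem{Paw} W.~Paw{\l}ucki. Le th\'eor\`eme de Puiseux pour une application sous-analytique. {\em Bull. Polish Acad. Sci. Math.}, 32:555--560, 1984.

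\bibitem{Ran} A.~Rantzer. On the Kalman--Yakubovich--Popov lemma. {\em Systems Control Lett.}, 28:7--10, 1996.

\bibitem{Sch} C.~Scheiderer. Spectrahedral shadows. {\em SIAM J. Appl. Algebra Geom.}, 2:26--44, 2018.

\bibitem{Ste} G.~Stengle. Complexity estimates for the Schm\"udgen Positivstellensatz. {\em J. Complexity}, 12:167--174, 1996.

\end{thebibliography}
\end{document}
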